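# Swap Rounding Is Universal for Budget Constrained Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment with a hard budget must treat exactly $B$ units while giving each unit $i$ a prescribed treatment probability $p_i$. Swap rounding achieves this with negatively dependent assignments, and so do stratified, conditional Poisson, Sampford and determinantal designs. We prove that swap rounding can match any of them up to a constant factor. If all $p_i\le 1-\eta$, then for every negatively associated design there is a random schedule of swaps, with the same budget and marginals, whose variance is at most $O(1/\eta)$ times as large for all potential outcomes simultaneously. Up to such factors, the smallest attainable variance is the cost of a balanced $B$-means clustering. Against designs that are only pairwise negatively correlated, the worst-case factor for fixed $\eta$ is $\Theta(\log B)$, even if swaps are chosen adaptively. Our main tool is a transport inequality for negatively dependent samples that holds in every finite metric space with constant 4.

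## 1 Introduction

When a treatment is scarce, much of an experiment is fixed before a statistician sees it. The supply determines how many units are treated, and considerations of need or fairness determine each unit's chance. What remains to be chosen is the dependence between assignments, and that choice determines precision.

Take a housing agency that awards $B$ vouchers through a lottery weighted by risk. Yamin, Kennedy and Wilder (2025) propose to run such a lottery by *swap rounding*, which repeatedly moves probability between two applicants until one of them is decided. The assignments are then negatively correlated. For nonnegative outcomes, the inverse probability weighted (IPW) estimator is therefore at least as precise as under independent coin flips. To gain more, they order the applicants along a short tour through covariate space.

Many designs improve on coin flips, so the agency has a further question. Could some other negatively dependent lottery be far more precise than every version of swap rounding? A determinantal design couples all units at once, while a swap involves two units and one coin.

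We show that the answer is no. The covariance matrix of any negatively associated design, multiplied by a constant, dominates that of a suitably scheduled swap rounding. The constant depends only on $\max_i p_i$, and the budget and marginals are kept exactly. The schedule has to be a tree, since passing through the units in a single order can lose a factor proportional to their number. We also settle the comparison with the larger class of all designs that never lose to coin flips on nonnegative outcomes. There the tight factor is logarithmic in $B$.

Sections 2 and 3 cover earlier work and the setting. Section 4 gives the transport inequality and the comparison theorems. Section 5 explains how to build a schedule from covariates, and Section 6 gives the logarithmic lower bound. Proofs are in the Supplementary Material.

## 2 Related Works

The swap step is the pivotal method of Deville and Tillé (1998) and the dependent rounding of Srinivasan (2001). Chekuri, Vondrák and Zenklusen (2010) developed swap rounding for matroids. Swaps have been scheduled along lists (Chauvet, 2012), along trees (Dubhashi, Jonasson and Ranjan, 2007; Shimizu et al., 2024) and adaptively between nearest neighbors (Grafström, Lundström and Schelin, 2012). The finite-sample variance comparisons we know of use one fixed benchmark, such as sampling with replacement (Chauvet and Ruiz-Gazen, 2017) or independent assignment (Yamin et al., 2025).

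The closest optimality results concern probability $1/2$. Bai (2022) shows that a matched-pair design is optimal among stratified designs, and Kallus (2018) shows that optimal matching is minimax for a Lipschitz criterion. For other probabilities, Cytrynbaum (2026a) forms strata by balanced $k$-means and proves asymptotic efficiency. Cytrynbaum (2026b) obtains minimax rates for the excess variance over smoothness classes. Our guarantees hold instance by instance, for unequal probabilities, and against competitors that have no strata. They do not cover designs that use positive correlations, such as the Gram–Schmidt walk (Harshaw et al., 2024).

Transport distances between repulsive point processes and their means have been bounded in Euclidean spaces and on manifolds, using the geometry of those spaces (Butez, Dallaporta and García-Zelada, 2024; Huesmann and Leblé, 2024; García-Arias, 2024). Our inequality needs no geometric assumption.

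Several techniques are borrowed. The coupling in Theorem 1 comes from Poisson approximation (Barbour, Holst and Janson, 1992; see also Pemantle and Peres, 2014). The truncation of dual potentials is a standard device of discrete convex analysis (Murota, 2003). The first step of Algorithm 1 is ball selection from facility location (Mettu and Plaxton, 2003). Cosets of codes with large dual distance, which we use in Theorem 5, were applied to transport metrics by Khot and Naor (2006).

## 3 Problem Formulation

Fix $p\in(0,1)^n$ with integer sum $B$. Write $x(S)=\sum_{i\in S}x_i$ for any vector $x$. A **design** is a random $A\in\{0,1\}^n$ with

$$\sum_i A_i=B \quad\text{and}\quad \mathbb E A=p .$$

Let $\Sigma_A$ be its covariance matrix, and put $w_{ij}=-\operatorname{Cov}(A_i,A_j)$ for $i\neq j$. The fixed budget gives

$$\sum_{j\ne i}w_{ij}=p_i(1-p_i),\qquad M^\top\Sigma_AM=\sum_{i<j}w_{ij}(M_i-M_j)^2\quad (M\in\mathbb R^n). \tag{1}$$

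For fixed potential outcomes $Y_i(0),Y_i(1)$, the IPW estimator

$$\hat\tau=\frac1n\sum_i\left(\frac{A_iY_i(1)}{p_i}-\frac{(1-A_i)Y_i(0)}{1-p_i}\right)$$

is unbiased for the sample average treatment effect. Its variance is

$$\mathbb V(\hat\tau)=n^{-2}M^\top\Sigma_AM,\qquad M_i=\frac{Y_i(1)}{p_i}+\frac{Y_i(0)}{1-p_i}.$$

Thus $\Sigma_{A'}\preceq c\,\Sigma_A$ says that $A'$ has at most $c$ times the variance of $A$, whatever the outcomes are. The same comparison then holds for every estimator that is linear in the assignments.

### 3.1 Proposed Approach: Swap Rounding Along a Bracket

A **swap** acts on two current values $x,y\in(0,1)$.

- If $x+y\le1$, they become $(x+y,0)$ with probability $x/(x+y)$, and $(0,x+y)$ otherwise.
- If $x+y>1$, they become $(x+y-1,1)$ with probability $(1-x)/(2-x-y)$, and $(1,x+y-1)$ otherwise.

These probabilities preserve the means. (In the second case they are printed interchanged in Algorithm 1 of Yamin et al., 2025.) The amount transferred has variance

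$$\kappa(x,y)=\min\{xy,(1-x)(1-y)\}.$$

A **swap rule** starts from $p$ and performs swaps until all values are integers. It may choose each pair randomly and in the light of earlier results. By orthogonality of martingale increments, its output is a design with

$$w_{ij}=\mathbb E\sum_t\kappa_t\,\mathbf 1\{\text{swap } t \text{ acts on } i,j\}\ \ge 0, \tag{2}$$

where $\kappa_t$ is the value of $\kappa$ at swap $t$.

A **bracket** $T$ is a rooted binary tree whose leaves are the units. We identify each node with its set $S$ of leaves, and process the nodes from the leaves upward. If $p(S)\notin\mathbb Z$, one unit of $S$ is still fractional after $S$ is processed. We call it the **carrier** of $S$. When both children of a node have carriers, those two units are swapped. Otherwise nothing happens at that node. We also write $T$ for the resulting design. A *random bracket* is drawn before any swap is made.

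### 3.2 Notations and Assumptions

We compare swap rounding with two classes of designs.

A design is **negatively correlated** if all $w_{ij}\ge0$. The IPW variance of any design differs from that of independent assignment by $-2n^{-2}\sum_{i<j}w_{ij}M_iM_j$. Hence these are exactly the designs that never lose to independent assignment on nonnegative outcomes.

A design is **negatively related** if $\operatorname{Cov}(A_i,\psi(A_{-i}))\le0$ for every $i$ and every nondecreasing function $\psi$ of the other coordinates. Every negatively associated design has this property. Examples include complete and stratified randomization (Joag-Dev and Proschan, 1983) and fixed-size strongly Rayleigh designs, among them the determinantal ones (Borcea, Brändén and Liggett, 2009). Conditional Poisson, Sampford and Pareto sampling are further examples (Brändén and Jonasson, 2012).

For points $z_1,\dots,z_n$ in a Euclidean space, put $\rho_{ij}=\|z_i-z_j\|$ and define the **risk**

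$$R(A)=\mathbb E\Big\|\sum_i(A_i-p_i)z_i\Big\|^2=\sum_{i<j}w_{ij}\rho_{ij}^2 .$$

If the $z_i$ are covariates, this is the expected squared imbalance. If $\langle z_i,z_j\rangle=\mathbb E[M_iM_j]$ under an outcome model, it is $n^2$ times the expected variance of $\hat\tau$.

Wherever $\eta$ appears, we assume $0<\eta\le1/3$ and $p_i\le1-\eta$ for all $i$. The probabilities may be arbitrarily small.

Finally, let $\{x\}$ be the fractional part of $x$, and put $\varphi(x)=\{x\}(1-\{x\})$. Then $\varphi(x)\le|x-k|$ for every integer $k$. An integer-valued random variable with mean $x$ has variance at least $\varphi(x)$.

## 4 Methodology

We first show that one draw from a competing design can be transported cheaply to $p$. We then turn that transport plan into a bracket.

### 4.1 A Transport Inequality

For a pseudometric $d$ on the units and a vector $x$ with sum zero, let

$$\|x\|_d=\max\{g\cdot x:\ g_i-g_j\le d_{ij}\text{ for all }i,j\}.$$

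By linear programming duality, this is the least cost of a flow with supplies $x$ and unit costs $d$.

**Theorem 1 (Transport Inequality).** *For every negatively related design $A$ and every pseudometric $d$,*

$$\mathbb E\|A-p\|_d\le4\sum_{i<j}w_{ij}d_{ij}.$$

The idea is that conditioning on one assignment moves a single treatment, say from $j$ to $i$. Such a move raises a suitably chosen optimal $g$ at $i$ by at most $2d_{ij}$.

### 4.2 From a Tree to a Bracket

A **guide tree** $G$ is a rooted tree in which each vertex $u$ has a position and a possibly empty block $C_u$ of units. The blocks partition the units. Let $S_u$ be the union of the blocks in the subtree at $u$, and let $\ell_u$ be the distance from $u$ to its parent (zero at the root). Define

$$f_u=\varphi(p(S_u)),\qquad X(G)=\sum_u f_u\ell_u^2 .$$

A bracket *follows* $G$ if every nonempty $S_u$ is one of its nodes. Squared distances violate the triangle inequality, so a carrier that travels along many edges is costly. It is enough to replace carriers often.

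**Proposition 1 (Risk Along a Guide Tree).** *Suppose each unit lies at the position of its vertex and $T$ follows $G$. Suppose that, whenever $f_u>0$, the carrier of $S_u$ lies at least $k$ levels below $u$ with probability at most $\beta_k$. Then*

$$R(T)\le2\Big(1+2\sum_{k\ge1}\sqrt{\beta_k}\Big)X(G).$$

*The coefficient of $X(G)$ is at most $8/\eta$ if $\beta_k=(1-\eta)^k$, and at most $16/\eta$ if $\beta_k=(1-\eta)^{\lfloor k/2\rfloor}$.*

The following construction arranges for such replacements.

**Algorithm 1.** The input is $p$, $z$ and a *seed* $a\in\{0,1\}^n$ with sum $B$.

1. **Blocks.** Let $r_i$ be the least $r\ge 0$ with $p(\{j:\rho_{ij}\le r\})\ge1/3$. Scan the units in increasing order of $r_i$. Make $i$ a *hub* unless an earlier hub is within distance $2r_i$. Assign each unit $i$ to a nearest hub $u(i)$, and let $C_u$ be the set assigned to $u$.
2. **Relays.** In each block choose a subset, the *relay*, whose total probability lies in $[\eta,1-\eta]$.
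3. **Tree.** Give hub $u$ the supply $a(C_u)-p(C_u)$. Find a basic minimum-cost flow on the complete graph of hubs, with unit costs $\rho_{uv}^2$. Let $G$ be a rooted spanning tree containing its support, with hub $u$ positioned at $z_u$.
4. **Bracket.** Work upward through $G$. At $u$, merge the sets $S_v$ of its children and the non-relay units of $C_u$, in any fixed order. Separately merge the units of the relay. Then merge the two results.

Let $\bar R$ be the risk after each $z_i$ is moved to $z_{u(i)}$. Let $d_{ij}$ be the shortest-path distance from $u(i)$ to $u(j)$ for the costs in Step 3, so that $d_{ij}\le\rho_{u(i)u(j)}^2$. The flow on the edge above $u$ has size $|a(S_u)-p(S_u)|\ge f_u$. Therefore

$$X(G)\le\|a-p\|_d. \tag{3}$$

**Proposition 2 (Guarantee for Algorithm 1).** *There are at most $3B$ hubs, and the relays exist. Let $A$ be negatively correlated. If $G$ is any random spanning tree of the hubs with $\mathbb EX(G)\le\lambda\bar R(A)$, where $\lambda\ge1$, then Step 4 gives*

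$$\mathbb E R(T)\le\frac{400\lambda}{\eta}R(A).$$

### 4.3 Universality of Swap Rounding

**Theorem 2 (Universality).** *For every negatively related design $A$, there is a random bracket whose output $A^{\rm swap}$ satisfies*

$$\Sigma_{A^{\rm swap}}\preceq\frac{1600}{\eta}\,\Sigma_A .$$

*If in addition all $p_i\ge\eta$, the factor can be taken to be $32/\eta$. For given points $z$, Algorithm 1 seeded with one draw of $A$ has $\mathbb ER(T)\le(1600/\eta)R(A)$.*

The law of the bracket depends on the competing design but not on the outcomes, which may have either sign.

The factor multiplies only the part of the variance that a design can influence. If $M_i=m_i+\xi_i$ with fixed $m_i$ and independent mean-zero errors $\xi_i$, then

$$\mathbb E[M^\top\Sigma_AM]=m^\top\Sigma_Am+\sum_ip_i(1-p_i)\mathbb V(\xi_i).$$

The last sum is the same for every design, and Theorem 2 applies to the first term alone.

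### 4.4 General Negatively Correlated Designs

With only pairwise information about the competitor, we obtain the seed from a random tree embedding.

**Theorem 3 (Comparison With All Negatively Correlated Designs).** *There are an absolute constant $C$ and a randomized polynomial-time algorithm which, given only $p$ and $z$, outputs a bracket with*

$$\mathbb ER(T)\le\frac{C\log(2B)}{\eta}R(A)$$

*for every negatively correlated design $A$. If all $p_i$ are multiples of $1/k$, the factor $400k/\eta$ is also attainable in polynomial time. With either factor $c$, each such $A$ admits a random bracket with $\Sigma_{A^{\rm swap}}\preceq c\,\Sigma_A$.*

## 5 Covariate-Clustered Swap Rounding

The usual way to use covariates is to sort the units and pass one carrier down the list. This is the bracket whose internal nodes are the prefixes of the list, and we call it *sequential*. No sorting criterion makes it competitive.

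**Proposition 3 (One Ordering Is Not Enough).** *For every $n$ divisible by 16, there are $p\in[1/3,2/3]^n$ and points $z$ such that some bracket has risk below $1/2$, while every sequential bracket has risk at least $n/1152$.*

Clustering gives a better guide. A **balanced clustering** consists of centers $y_1,\dots,y_B$ and weights $\pi_{bi}\ge0$ with $\sum_i\pi_{bi}=1$ and $\sum_b\pi_{bi}=p_i$. Its cost is

$$\sum_{b,i}\pi_{bi}\|z_i-y_b\|^2 .$$

Let $W$ be the least possible cost. Drawing one unit independently from each cluster need not give a design, since a unit shared by two clusters could be drawn twice. Swap rounding resolves these conflicts.

**Theorem 4 (Value of the Design Problem).**

1. *For every $p$, every negatively related design has $R(A)\ge W/9600$, and every bracket has $R(T)\ge W/2$.*
2. *Any balanced clustering of cost $W'$ can be converted in polynomial time into a bracket with $R(T)\le16W'/\eta$.*

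A clustering within a factor $\alpha$ of optimal therefore gives a bracket within $O(\alpha/\eta)$ of every negatively related design, and within $32\alpha/\eta$ of the best bracket.

## 6 Extremal Examples

When all $p_i=1/2$, swap rounding loses nothing against negatively correlated designs. Indeed, the weights $4w_{ij}$ sum to 1 at each unit, and their sum across an odd set $S$ is $4\mathbb V(A(S))\ge1$. These conditions describe the perfect matching polytope (Edmonds, 1965). So $\Sigma_A$ is the covariance matrix of a mixture of matched-pair designs.

This fails for probabilities arbitrarily close to $1/2$.

**Theorem 5 (The Logarithm Is Necessary).** *Let $D\ge68$ be even and $\varepsilon=2^{-D/2}$. Take $n=2^{D+2}$ units with $p_i=\frac12+\frac\varepsilon4$, so that $B=2^{D+1}+2^{D/2}$. There are points $z$ and a negatively correlated design $A$ with $R(A)>0$ such that every swap rule, adaptive or not, has*

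$$R(A^{\rm swap})\ge\frac{D}{1000}\,R(A).$$

Since $D\ge\log_2B-2$, the order $\log B$ in Theorem 3 is optimal. In particular, the hypothesis of Theorem 2 cannot be weakened to pairwise negative correlation.

## 7 Discussion

Under an exact budget and exact marginals, an experimenter who wants a negatively associated design can restrict attention to swap rounding at the cost of a constant factor. The remaining task is to choose a bracket, and up to constants that task is balanced clustering.

We have not optimized the constants, and the largest are too big to guide practice numerically. We also do not know whether the dependence on $\eta$ is necessary in Theorem 2.

## References

- Y. Bai. Optimality of matched-pair designs in randomized controlled trials. *Amer. Econ. Rev.* 112, 2022.
- A. D. Barbour, L. Holst, S. Janson. *Poisson Approximation*. Oxford, 1992.
- J. Borcea, P. Brändén, T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22, 2009.
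- P. Brändén, J. Jonasson. Negative dependence in sampling. *Scand. J. Stat.* 39, 2012.
- R. Butez, S. Dallaporta, D. García-Zelada. On the Wasserstein distance between a hyperuniform point process and its mean. arXiv:2404.09549, 2024.
- G. Chauvet. On a characterization of ordered pivotal sampling. *Bernoulli* 18, 2012.
- G. Chauvet, A. Ruiz-Gazen. A comparison of pivotal sampling and unequal probability sampling with replacement. *Statist. Probab. Lett.* 121, 2017.
- C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.
- M. Cytrynbaum. Fine stratification of survey experiments. arXiv:2111.08157, 2026a.
- M. Cytrynbaum. The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057, 2026b.
- J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika* 85, 1998.
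- D. Dubhashi, J. Jonasson, D. Ranjan. Positive influence and negative dependence. *Combin. Probab. Comput.* 16, 2007.
- J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards* 69B, 1965.
- J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.* 69, 2004.
- P. García-Arias. Equidistribution of points in the harmonic ensemble for the Wasserstein distance. arXiv:2405.17298, 2024.
- M. Goemans, D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24, 1995.
- A. Grafström, N. Lundström, L. Schelin. Spatially balanced sampling through the pivotal method. *Biometrics* 68, 2012.
- C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.* 119, 2024.
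- M. Huesmann, T. Leblé. The link between hyperuniformity, Coulomb energy, and Wasserstein distance to Lebesgue for two-dimensional point processes. arXiv:2404.18588, 2024.
- K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.
- N. Kallus. Optimal a priori balance in the design of controlled experiments. *J. R. Stat. Soc. B* 80, 2018.
- S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334, 2006.
- R. Mettu, C. G. Plaxton. The online median problem. *SIAM J. Comput.* 32, 2003.
- K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
- R. Pemantle, Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.* 23, 2014.
- A. Shimizu, X. Cheng, C. Musco, J. Weare. Improved active learning via dependent leverage score sampling. *ICLR*, 2024.
- A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.
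- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.
- K. Yamin, E. Kennedy, B. Wilder. Dependent randomized rounding for budget constrained experimental design. *UAI*, 2025.

# Supplementary Material

## A Basic Identities

Every design has $w_{ij}\le p_ip_j$. Together with (1), this gives, for any set $O$ containing $i$,

$$\sum_{j\notin O}w_{ij}\ge p_i\,(1-p(O)). \tag{4}$$

In a swap of $x$ and $y$, let $q$ be the probability that the first unit remains fractional. Substituting the probabilities from Section 3.1 gives

$$\varphi(x+y)\,q=\varphi(x)-\kappa(x,y),\qquad \varphi(x+y)(1-q)=\varphi(y)-\kappa(x,y). \tag{5}$$

If $x+y=1$, all four sides vanish. The identities also hold when $x$ or $y$ is zero and no swap is made.

We will use one more consequence of these probabilities.

**Replacement fact.** If $x+y\ne1$, the second unit remains fractional with probability at least $\min\{y,1-y\}$. If $x+y>1$, it does so with probability at least $1-y$.

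For a node $S$ of a bracket, let $q_S$ be the law of its carrier, with $q_S=0$ if there is none. The carrier's value $\{p(S)\}$ is deterministic. Hence $A(S)\in\{\lfloor p(S)\rfloor,\lceil p(S)\rceil\}$. Also, when an internal node $S$ has a carrier, $q_S$ is a mixture of its children's carrier laws with deterministic weights.

**Lemma 1.** *For every node $S$ and every $i\in S$, we have $\sum_{j\notin S}w_{ij}=\varphi(p(S))\,q_S(i)$.*

*Proof.* For leaves this is (1). Let $S$ have children $L\ni i$ and $L'$. If both have carriers, these are independent, so (2) gives $w_{ij}=\kappa\,q_L(i)q_{L'}(j)$ for $j\in L'$. By (5),

$$\varphi(p(S))q_S(i)=\big(\varphi(p(L))-\kappa\big)q_L(i)=\varphi(p(L))q_L(i)-\sum_{j\in L'}w_{ij}.$$

If a child has no carrier, the same holds with $\kappa=0$. Induction completes the proof. ∎

**Lemma 2.** *Let $A$ be a design and $c>0$. Suppose that for every choice of points $z$, some bracket has $R(T)\le cR(A)$. Then some random bracket has $\Sigma_{A^{\rm swap}}\preceq c\,\Sigma_A$.*

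*Proof.* Every positive semidefinite $K$ of trace one is the Gram matrix of some points $z$. For those points $R(A)=\operatorname{tr}(K\Sigma_A)$. Hence

$$\max_K\min_T\operatorname{tr}\big(K(\Sigma_T-c\Sigma_A)\big)\le0.$$

There are finitely many brackets, so the minimax theorem gives a distribution on them with $\mathbb E\Sigma_T\preceq c\,\Sigma_A$. All brackets have mean $p$, so $\mathbb E\Sigma_T$ is the covariance matrix of the mixture. ∎

## B Proof of Theorem 1

Let $P=\{g:\ g_1=0,\ g_i-g_j\le d_{ij}\text{ for all }i,j\}$, which is a compact polytope. For each $x$ with sum zero, fix a maximizer $g^x$ of $g\cdot x$ over $P$ that has the largest coordinate sum among all maximizers.

**Step 1: Stability of the potentials.** We claim that

$$x'=x+e_i-e_j\quad\Longrightarrow\quad g^{x'}_i-g^x_i\le2d_{ij}. \tag{6}$$

Write $g=g^x$, $g'=g^{x'}$ and $\delta=g'-g$. Both potentials are 1-Lipschitz, so $\delta_i-\delta_j\le2d_{ij}$. It therefore suffices to show that $t=\min\{\delta_i,\delta_j\}\le0$.

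Suppose $t>0$, and put $v=\min\{\max\{\delta,0\},t\}$ coordinatewise. Then

$$g+v=\min\{\max\{g,g'\},\,g+t\},\qquad g'-v=\max\{\min\{g,g'\},\,g'-t\}.$$

Maxima and minima of 1-Lipschitz functions are 1-Lipschitz, and $v_1=0$. So both vectors lie in $P$. Optimality of $g$ and $g'$ gives $v\cdot x\le0\le v\cdot x'$.

Since $v_i=v_j=t$, we have $v\cdot x'=v\cdot x$, and so $v\cdot x=0$. Thus $g+v$ is a maximizer for $x$ with a larger coordinate sum than $g$. This contradiction proves (6).

**Step 2: Coupling.** Fix $i$. Since $A$ is negatively related, the law of $A_{-i}$ given $A_i=0$ stochastically dominates its law given $A_i=1$. Stochastic domination can be realized by a monotone coupling (Strassen, 1965). So there are $A^0$ and $A^1$, distributed as $A$ given $A_i=0$ and $A_i=1$, with $A^1_j\le A^0_j$ for all $j\ne i$.

Both vectors sum to $B$. Hence $A^1=A^0+e_i-e_J$ for a random $J\ne i$, and

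$$\Pr(J=j)=\mathbb EA^0_j-\mathbb EA^1_j=\frac{w_{ij}}{p_i(1-p_i)}.$$

**Step 3: Summation.** By (6),

$$\mathbb E\big[(A_i-p_i)\,g_i^{A-p}\big]=p_i(1-p_i)\,\mathbb E\big[g_i^{A^1-p}-g_i^{A^0-p}\big]\le2\sum_{j\ne i}w_{ij}d_{ij}.$$

The left sides sum over $i$ to $\mathbb E\|A-p\|_d$. ∎

## C Proof of Proposition 1

Put $t_{ij}=\sum_u\ell_u\mathbf 1\{i\in S_u,\ j\notin S_u\}$. The path in $G$ between the vertices of $i$ and $j$ has length $t_{ij}+t_{ji}\ge\rho_{ij}$. Hence

$$R(T)\le2\sum_{i}\sum_{j\ne i}w_{ij}t_{ij}^2 .$$

For $v$ in the subtree at $u$, define $m(u,v)=\sum_{i\in S_v}\sum_{j\notin S_u}w_{ij}$. Lemma 1 and $w\ge0$ give

$$m(u,v)=f_u\,q_{S_u}(S_v),\qquad m(u,v)\le m(v,v)=f_v .$$

Now expand $t_{ij}^2$. Two vertices can contribute together only if one lies in the subtree of the other. Let $E_k$ be the set of pairs $(u,v)$ with $v$ exactly $k$ levels below $u$. Then

$$\sum_i\sum_{j\ne i}w_{ij}t_{ij}^2=X(G)+2\sum_{k\ge1}\sum_{(u,v)\in E_k}m(u,v)\,\ell_u\ell_v .$$

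For fixed $u$ and $k$, the hypothesis gives $\sum_{v:(u,v)\in E_k} m(u,v)\le\beta_kf_u$. For fixed $v$ and $k$, there is at most one $u$ with $(u,v)\in E_k$. By Cauchy–Schwarz,

$$\sum_{E_k}m(u,v)\ell_u\ell_v\le\Big(\sum_{E_k}m(u,v)\ell_u^2\Big)^{1/2}\Big(\sum_{E_k}m(u,v)\ell_v^2\Big)^{1/2}\le\sqrt{\beta_k}\,X(G).$$

This proves the bound. With $\theta=\sqrt{1-\eta}$, the two coefficients in the statement are $2(1+\theta)^2/\eta\le8/\eta$ and $2(3+\theta)(1+\theta)/\eta\le16/\eta$. ∎

## D Proof of Proposition 2

**Step 1: Blocks and relays.** Distinct hubs satisfy $\rho_{uv}>2\max\{r_u,r_v\}$. So every unit within distance $r_u$ of $u$ is assigned to $u$. Each block therefore has probability at least $1/3$, and there are at most $3B$ blocks.

If a block contains a unit with $p_i\ge1/3$, take that unit as the relay. Otherwise take a minimal subset of probability at least $1/3$. Its probability is below $2/3$. In both cases the total lies in $[\eta,1-\eta]$.

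**Step 2: Moving units to hubs.** If $r_i>0$, the open ball of radius $r_i$ about $i$ has probability below $1/3$. Applying (4) to this ball gives $\sum_{j\neq i}w_{ij}\rho_{ij}^2\ge\frac23p_ir_i^2$. Summing over $i$ gives $\sum_ip_ir_i^2\le3R(A)$. The distances $\sigma_i=\rho_{i,u(i)}$ satisfy $\sigma_i\le2r_i$, so

$$\sum_ip_i\sigma_i^2\le12R(A).$$

Let $A'$ be any negatively correlated design, with weights $w'$. Minkowski's inequality and (1) give

$$\Big|\sqrt{\bar R(A')}-\sqrt{R(A')}\Big|^2\le\sum_{i<j}w'_{ij}(\sigma_i+\sigma_j)^2\le2\sum_ip_i\sigma_i^2\le24R(A). \tag{7}$$

In particular, $\bar R(A)\le(1+\sqrt{24})^2R(A)\le35R(A)$.

**Step 3: The bracket.** The relay is merged last at $u$. By the replacement fact, if $S_u$ has a carrier, it comes from the relay with probability at least $\eta$. So the carrier laws of the children of $u$ have total weight at most $1-\eta$ in $q_{S_u}$.

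By induction we may take $\beta_k=(1-\eta)^k$. Proposition 1 then gives $\bar R(T)\le8X(G)/\eta$. Applying (7) to $T$,

$$\sqrt{\mathbb ER(T)}\le\sqrt{8\,\mathbb EX(G)/\eta}+\sqrt{24R(A)}\le(\sqrt{280}+\sqrt8)\sqrt{\lambda R(A)/\eta}.$$

The last step uses $\lambda/\eta\ge3$. Finally, $(\sqrt{280}+\sqrt8)^2<400$. ∎

## E Proofs of Theorems 2 and 3

**Theorem 2.** Seed Algorithm 1 with a draw of $A$. By (3) and Theorem 1,

$$\mathbb EX(G)\le4\sum_{i<j}w_{ij}d_{ij}\le4\bar R(A).$$

Proposition 2 gives $\mathbb ER(T)\le(1600/\eta)R(A)$. This holds for every $z$, so Lemma 2 gives the matrix inequality.

If all $p_i\in[\eta,1-\eta]$, skip Steps 1 and 2 and make each unit its own hub, block and relay. Then $\bar R=R$, and Proposition 1 gives $\mathbb ER(T)\le(8/\eta)\cdot4R(A)$. Apply Lemma 2 again. ∎

**Theorem 3.** We use the following result of Fakcharoenphol, Rao and Talwar (2004). For any metric $d$ on $m$ points, one can sample in polynomial time a weighted tree $F$ containing the points, with $d_F\ge d$ and $\mathbb Ed_F\le O(\log 2m)\,d$ for every pair.

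Apply this to the hubs. Root $F$, attach each block to its hub, and let the seed $a$ be the output of any bracket following $F$. For an edge $e$ of $F$, let $S_e$ be the set of units below it. Since $a(S_e)$ is the floor or ceiling of $p(S_e)$, every design $A$ satisfies

$$\mathbb E\big[\,|a(S_e)-p(S_e)|\ \big|\ F\big]=2\varphi(p(S_e))\le2\mathbb V(A(S_e))=2\sum_{i\in S_e,\,j\notin S_e}w_{ij}.$$

Route $a-p$ along $F$ and sum over its edges. When $w\ge0$, this gives

$$\mathbb E\|a-p\|_d\le2\sum_{i<j}w_{ij}\,\mathbb Ed_F(u(i),u(j))\le O(\log 2B)\,\bar R(A).$$

The first claim follows from (3) and Proposition 2.

Now suppose all $p_i$ are multiples of $1/k$. Call a set of hubs *active* if its blocks have non-integer total probability. The whole set is inactive, and inactive sets are closed under complements and disjoint unions.

For such a family, the algorithm of Goemans and Williamson (1995) finds a forest with no active component. Its cost is at most twice that of any nonnegative edge weighting that puts weight at least 1 across every active set.

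Use the edge costs $\rho_{uv}^2$. The treated count of an active set has variance at least $\varphi(1/k)\ge1/(2k)$. So the weights $2k\sum_{i\in C_u,j\in C_v}w_{ij}$ qualify, and the forest costs at most $4k\bar R(A)$.

Extend the forest to a spanning tree $G$. The added edges have $f_u=0$, and the others have $f_u\le1/4$. Thus $X(G)\le k\bar R(A)$, and Proposition 2 applies with $\lambda=k$. The matrix inequalities follow from Lemma 2. ∎

## F Proof of Proposition 3

Form $m=n/2$ pairs, each with probabilities $\frac12$ and $\frac12+\frac1m$. Place both units of pair $b$ at $e_b/\sqrt2$. A bracket that first merges each pair has risk $\frac m2\varphi(1/m)<\frac12$.

Now fix any ordering and number the units accordingly. Let $k_t$ count the units of probability $\frac12+\frac1m$ among the first $t$. The indices with $m/8\le k_t\le3m/8$ form an interval of more than $m/4$ integers, all below $n$.

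For each such $t$, the carrier of the first $t$ units has value $\{t/2+k_t/m\}\in[\frac18,\frac78]$. By the replacement fact, it is unit $t$ with probability at least $1/3$. Hence (2) gives

$$w_{t,t+1}\ge\tfrac13\cdot\tfrac18\cdot\tfrac13=\tfrac1{72}.$$

Of any two consecutive links $(t,t+1)$ and $(t+1,t+2)$, at least one joins different pairs and so has length 1. The risk is therefore at least $(m/8)/72=n/1152$. ∎

## G Proof of Theorem 4

**Step 1: Brackets have $R(T)\ge W/2$.** We construct, jointly with the output $A$ of $T$, random numbers $\gamma_{ij}\ge0$ for $i\ne j$ such that

$$\sum_j\gamma_{ij}=A_i(1-p_i),\qquad\sum_i\gamma_{ij}=(1-A_j)p_j,\qquad\mathbb E\gamma_{ij}=w_{ij}. \tag{8}$$

Use induction on the number of units, the empty case being trivial. Take sibling leaves $i,j$ with probabilities $x,y$. Replacing $(p,A,\gamma)$ by $(1-p,1-A,\gamma^\top)$ preserves both the swap procedure and (8). So we may assume $x+y\le1$.

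Set $\gamma_{ij}=A_iy$ and $\gamma_{ji}=A_jx$. Both have mean $xy=w_{ij}$. If $x+y=1$, the other units form an independent smaller instance, and induction finishes the construction.

Otherwise, contract $i,j$ to one leaf $*$ of probability $x+y$. Let $(A',\gamma')$ be the pair given by induction, with weights $w'$. Independently choose $I\in\{i,j\}$ with probabilities proportional to $x,y$. The output of $T$ is obtained by giving $I$ the assignment $A'_*$ and its sibling the assignment 0. For $k\notin\{i,j\}$, put

$$\gamma_{ik}=\mathbf 1\{I=i\}\,\gamma'_{*k},\qquad\gamma_{ki}=\frac{x}{x+y}\,\gamma'_{k*},$$

and likewise for $j$. Keep all other entries.

If $A_i=1$, row $i$ sums to $(1-x-y)+y=1-x$ and column $i$ vanishes. If $A_i=0$, row $i$ vanishes and column $i$ sums to $x$, whether or not $A'_*=1$. The same reasoning applies to $j$, and the other sums are unchanged. The means are correct because $w_{ik}=\frac{x}{x+y}w'_{*k}$. This proves (8).

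For each treated unit $i$, form a cluster centered at $z_i$. Give it weight $p_i$ from $i$ and weight $\gamma_{ij}$ from each other unit $j$. By (8), this is a balanced clustering with expected cost $2R(T)$.

**Step 2: Negatively related designs.** Replace each unit $i$ by two copies at $z_i$, each with probability $p_i/2$. When $A_i=1$, treat one copy, chosen uniformly and independently. Neither the risk nor $W$ changes.

The new design is negatively related. Given that a copy of $i$ is treated, its twin is untreated and the rest are generated from $A$ given $A_i=1$. Given that the copy is untreated, the law is a mixture of two laws:

- the twin is treated, and the rest are generated from $A$ given $A_i=1$;
- the twin is untreated, and the rest are generated from $A$ given $A_i=0$.

Each of these stochastically dominates the first law.

The new probabilities are below $1/2$. Theorem 2 with $\eta=1/3$ therefore gives a bracket on the copies with risk at most $4800R(A)$. By Step 1, $W\le9600R(A)$.

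**Step 3: From a clustering to a bracket.** Keep the centers and replace $\pi$ by a basic optimal solution of the transportation problem. The cost does not increase, and the support is now a forest on clusters and units. The units in each component have integer total probability. We round the components separately, so their risks add.

Root a component at a cluster and regard it as a guide tree. Cluster $b$ has position $y_b$ and an empty block. Unit $i$ has position $z_i$ and block $\{i\}$.

The total probability below an edge $\{b,i\}$ is an integer plus or minus $\pi_{bi}$. So that edge has $f\le\pi_{bi}$, and the values $X(G)$ sum over components to at most $W'$.

At a cluster, merge the children in any fixed order. At a unit $i$ with parent $b$, merge the children first and $i$ last. The children's total probability is congruent to $-h$ modulo 1, where $h=p_i-\pi_{bi}\in[0,p_i)$.

If $h=0$, unit $i$ is the carrier. Otherwise the final swap acts on $1-h$ and $p_i$, whose sum exceeds 1. By the replacement fact, $i$ becomes the carrier with probability at least $1-p_i\ge\eta$.

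Units and clusters alternate along every path, so we may take $\beta_k=(1-\eta)^{\lfloor k/2\rfloor}$. Proposition 1 gives $R(T)\le16W'/\eta$. ∎

## H Proof of Theorem 5

We first show that any swap rule for $p$ can be imitated by a swap rule for $2p$ modulo 1.

**Lemma 3 (Doubling).** *Let $c$ be a pseudometric on the units, and suppose no $p_i$ equals $1/2$. For every swap rule on $p$, with weights $w$, there is a swap rule on $(\{2p_i\})_i$ whose weights $w'$ satisfy*

$$\sum_{i<j}w'_{ij}c(i,j)\le10\sum_{i<j}w_{ij}c(i,j).$$

*Proof.* Run a shadow process alongside the given one. Each currently fractional unit $i$, with value $x_i$, has its own label $o(i)$. The shadow value at $o(i)$ is congruent to $2x_i$ modulo 1, and all unlabeled shadow values are integers. Initially $o(i)=i$. Define

$$\Psi=\sum_{i\text{ fractional}}\varphi(2x_i)\,c(i,o(i)).$$

This potential is zero at the start and at the end.

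Suppose the rule swaps $i,j$ with values $x,y$. If both $\{2x\}$ and $\{2y\}$ are nonzero, the shadow swaps $o(i),o(j)$. Put

$$\kappa=\kappa(x,y),\qquad\kappa'=\kappa(\{2x\},\{2y\}),\qquad s=\varphi(2x+2y).$$

If $s>0$, exactly one of the two units stays fractional in each process. Let $q$ and $q'$ be the probabilities that these survivors are $i$ and $o(i)$. Couple the two steps so that they choose different sides with probability $|q-q'|$. Label the real survivor by the shadow survivor. If $s=0$, give the real survivor, if there is one, either label.

Each step has the correct law given the joint past, so the shadow is a swap rule.

Write $a=c(i,o(i))$ and $b=c(j,o(j))$. The expected new term of $\Psi$ is at most

$$s\big[q'a+(1-q')b+|q-q'|\,c(i,j)\big].$$

By (5), $sq'=\varphi(2x)-\kappa'$ and $s(1-q')=\varphi(2y)-\kappa'$. Also $c(o(i),o(j))\le a+b+c(i,j)$. Conditionally on the past, therefore,

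$$\kappa'c(o(i),o(j))+\mathbb E\,\Delta\Psi\le\big(\kappa'+s|q-q'|\big)\,c(i,j). \tag{9}$$

We claim that $\kappa'+s|q-q'|\le10\kappa$. Both sides are unchanged by exchanging the units and by the map $(x,y)\mapsto(1-x,1-y)$. So assume $x\le y$ and $x+y\le1$, which gives $\kappa=xy$.

- If $x+y\le1/2$, then $\kappa'=4\kappa$ and $s|q-q'|=0$.
- If $x+y>1/2$, then $y>1/4$ and $sq\le x/2$. Moreover $\kappa'+sq'=\varphi(2x)\le2x$. The total is at most $5x/2\le10xy$.

Sum (9) over the swaps, take expectations, and apply (2) to both processes. ∎

**Step 1: The instance.** Place four units at each vertex of $\{0,1\}^D$, which we identify with $\mathbb F_2^D$. Then $\rho_{ij}^2$ is Hamming distance, a pseudometric on the units. There are $\varepsilon^{-2}$ vertices.

Let $V$ be the number of vertices in a Hamming ball of radius $D/10$. The entropy bound gives $V\le2^{0.47D}$. Since $D\ge68$, we have $\varepsilon V\le2^{-0.03D}\le1/4$.

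**Step 2: Every swap rule has large risk.** Apply Lemma 3 with $c=\rho^2$. The shadow design has all marginals equal to $\varepsilon/2$. So a Hamming ball of radius $D/10$ has probability $2\varepsilon V\le1/2$. By (4), each unit has $w'$-weight at least $\varepsilon/4$ outside its ball. Thus

$$10\,R(A^{\rm swap})\ge\frac12\cdot4\varepsilon^{-2}\cdot\frac\varepsilon4\cdot\frac D{10}=\frac D{20\varepsilon}. \tag{10}$$

**Step 3: A random coset.** Let $H$ be a uniformly random subspace of dimension $D/2$, conditioned to contain no nonzero vector of weight at most $D/10$. Before conditioning, each nonzero vector lies in $H$ with probability at most $\varepsilon$. The conditioning event therefore has probability at least $3/4$. Writing $|\alpha|$ for Hamming weight, we get for $\alpha\ne0$

$$\Pr(\alpha\in H)\le2\varepsilon\,\mathbf 1\{|\alpha|>D/10\}\le20\varepsilon|\alpha|/D .$$

Let $\zeta$ be an independent uniform vertex, and let $N$ be the indicator of the coset $\zeta+H^\perp$. With $\chi_\alpha(x)=(-1)^{\alpha\cdot x}$, we have $N(x)=\varepsilon\sum_{\alpha\in H}\chi_\alpha(x+\zeta)$. It follows that $\sum_xN(x)=1/\varepsilon$, that $\mathbb EN(x)=\varepsilon$, and that

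$$\operatorname{Cov}(N(x),N(y))=\varepsilon^2\sum_{\alpha\ne0}\Pr(\alpha\in H)\,\chi_\alpha(x+y).$$

**Step 4: Removing the positive correlations.** For $\alpha\ne0$, set

$$\mu_\alpha=\varepsilon^2\big(20\varepsilon|\alpha|/D-\Pr(\alpha\in H)\big)\ge0.$$

These numbers sum to at most $10\varepsilon<1$. Independently of $N$, let $Z$ equal each of $\pm\chi_\alpha$ with probability $\mu_\alpha/2$, and let $Z=0$ otherwise.

The counts $K(x)=2+N(x)+Z(x)$ lie in $\{1,2,3,4\}$, have mean $2+\varepsilon$, and always sum to $B$. Their covariance is

$$\operatorname{Cov}(K(x),K(y))=\frac{10\varepsilon}D\cdot2^{-D}\sum_\alpha2|\alpha|\,\chi_\alpha(x+y)=\frac{10\varepsilon}D\,L(x,y).$$

Here $L$ is the graph Laplacian of the cube, which has eigenvalue $2|\alpha|$ on $\chi_\alpha$.

Define $A$ by treating $K(x)$ of the four units at each $x$, chosen uniformly and independently given $K$. This is a design with the required marginals.

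Units at distinct vertices have covariance $\operatorname{Cov}(K(x),K(y))/16\le0$. For two units at the same vertex,

$$10\varepsilon=\mathbb V(K(x))=1-\varepsilon^2/4-12w_{ij},$$

so $w_{ij}>0$. Hence $A$ is negatively correlated.

Only the $D\varepsilon^{-2}/2$ edges of the cube contribute to its risk, each by $10\varepsilon/D$. So $R(A)=5/\varepsilon$. Comparing with (10) gives $R(A^{\rm swap})\ge(D/1000)R(A)$. ∎
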